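# A Short Proof of the Reduction of CVaR Regression to the Mixed-Quantile Quadrangle

Claude

*Autonomous unpublished manuscript*

**Abstract:** Golodnikov, Kuzmenko, and Uryasev proved that, for finitely many equally probable observations, conditional value-at-risk (CVaR) linear regression is equivalent to minimizing a Rockafellar error, and hence to a linear program. We give a short, self-contained proof under the same assumption. It rests on one formula: between consecutive multiples of the atom probability, CVaR at level $\beta$ is an affine function of $1/(1-\beta)$. Averaging this formula gives their first set of parameters. Splitting each weight between the two neighboring grid points gives their second set, for which the Rockafellar error yields the correct slopes and an interval containing the correct intercept. The proof covers every confidence level in $(0,1)$, allows ties, and assumes no theorem of quadrangle theory.

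**Keywords:** CVaR; VaR; superquantile; risk quadrangle; Rockafellar error; linear regression; linear programming

## 1. Introduction

We first outline the result and the idea of the proof. CVaR regression minimizes an error defined by an integral over confidence levels. Golodnikov et al. (2019) showed that, for $\nu$ equally probable observations, the same solutions are obtained from the Rockafellar error with finitely many suitably chosen levels. The explanation is that on each cell $[(i-1)/\nu,\,i/\nu]$,

$$CVaR_\beta(X)=\text{constant}+\frac{\text{constant}}{1-\beta}.$$

Weight can therefore be moved within a cell without changing a mixture of CVaRs, provided that the mean of $1/(1-\beta)$ is preserved. Their Set 1 of parameters collects the weight of a cell at one point. Their Set 2 sends it to the endpoints.

The minimization formula for CVaR is due to Rockafellar and Uryasev (2000, 2002). Rockafellar and Uryasev (2013) introduced risk quadrangles, including the mixed-quantile quadrangle. Rockafellar et al. (2014) introduced CVaR regression and solved it by minimizing a deviation and then computing the intercept. Later developments are surveyed by Royset (2022) and Grechuk et al. (2026). Whether this regression recovers the true conditional CVaR is a separate question, whose answer can be negative (Li et al. (2026)).

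The only earlier proof of the full equivalence that we know is that of Golodnikov et al. (2019). It uses the defining relations of two quadrangles, the decomposition theorem of Rockafellar et al. (2008), and three appendices of calculations. The present proof differs as follows.

- For Set 1, averaging an affine function replaces the logarithmic inequalities, explicit integration, and passage to the limit in their Appendix C.
- For Set 2, a convex combination replaces the second integration and the case analysis in their Appendix D. The weights are positive and sum to one by construction.
- The inclusion of CVaR in the Set 2 statistic takes one line. It replaces the upper and lower estimates in their Appendix E.
- Two identities replace the three imported theorems.

Several ingredients are known. Rockafellar et al. (2014) derived their linear program for the deviation from the constancy of the quantile on each cell. This is the closest earlier argument, and it underlies the risk identity in Lemma 2. The affine formula has equivalent forms in the interpolation of CVaR norms (Pavlikov and Uryasev (2014)) and in the piecewise linearity of the reciprocal of buffered probability (Mafusalov and Uryasev (2018)). Moving weight to a mean or to endpoints is the device behind the Jensen and Edmundson–Madansky bounds (Madansky (1959)). Lemma 4 reproves known quadrangle relations by standard arguments. Our contribution is to recognize Sets 1 and 2 as these two classical rules in the variable $1/(1-\beta)$, and to obtain both the risks and the statistics from the same formula.

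Section 2 gives the definitions and the affine formula. Sections 3 and 4 treat Sets 1 and 2. Section 5 states and proves the regression theorem, and Section 6 concludes. Appendix A writes out the linear program, and Appendix B gives the Set 2 weights in closed form.

## 2. Mixed-Quantile and CVaR Quadrangles

Throughout, $\alpha\in(0,1)$, and $X$ is a random value with $\nu$ equally probable atoms $x_1\le\dots\le x_\nu$, not necessarily distinct. We write $t_i=i/\nu$ and $[z]^{\pm}=\max\{\pm z,0\}$. The symbol $E[X]^+$ denotes the mean of $[X]^+$.

For $0\le\beta<1$, let

$$\mathcal V_\beta(X)=\frac{E[X]^+}{1-\beta},\qquad VaR_\beta(X)=\{c:\ P(X<c)\le\beta\le P(X\le c)\}.$$

Set 1 also uses the level $\beta=1$. There we put $VaR_1(X)=\{x_\nu\}$ and take the limiting regret: $\mathcal V_1(X)=0$ if $X\le0$, and $\mathcal V_1(X)=+\infty$ otherwise. For $\beta\in[0,1]$, define

$$CVaR_\beta(X)=\min_c\,\{c+\mathcal V_\beta(X-c)\}.\tag{1}$$

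**Mixed-Quantile Quadrangle** (Rockafellar and Uryasev (2013)). The parameters are levels $\alpha_k\in[0,1]$ and weights $\lambda_k>0$, $k=1,\dots,r$, with $\sum_k\lambda_k=1$.

- Statistic: $\mathcal S(X)=\sum_k\lambda_kVaR_{\alpha_k}(X)$, a sum of intervals.
- Risk: $\mathcal R(X)=\sum_k\lambda_kCVaR_{\alpha_k}(X)$.
- Deviation: $\mathcal D(X)=\mathcal R(X)-E[X]$.
- Regret: $\mathcal V(X)=\min_{B_1,\dots,B_r}\{\sum_k\lambda_k\mathcal V_{\alpha_k}(X-B_k)\mid\sum_k\lambda_kB_k=0\}$.
- Rockafellar error: $\mathcal E(X)=\mathcal V(X)-E[X]$.

The regret is the value of a linear program with a nonnegative objective, so its minimum is attained whenever it is finite.

**CVaR Quadrangle** (Rockafellar et al. (2014)).

- Statistic: $\bar{\mathcal S}_\alpha(X)=CVaR_\alpha(X)$.
- Risk: $\bar{\mathcal R}_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1CVaR_\beta(X)\,d\beta$.
- Deviation: $\bar{\mathcal D}_\alpha(X)=\bar{\mathcal R}_\alpha(X)-E[X]$.
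- Regret: $\bar{\mathcal V}_\alpha(X)=\frac1{1-\alpha}\int_0^1[CVaR_\beta(X)]^+\,d\beta$.
- Error: $\bar{\mathcal E}_\alpha(X)=\bar{\mathcal V}_\alpha(X)-E[X]$.

We use these lists only as definitions.

**Lemma 1.** *The set of minimizers in (1) is $VaR_\beta(X)$. For $\beta\in[t_{i-1},t_i]$, this set contains $x_i$, and therefore*

$$CVaR_\beta(X)=x_i+\frac{E[X-x_i]^+}{1-\beta}.\tag{2}$$

*For $i=\nu$ the fraction is zero, including at $\beta=1$. If $t_{i-1}<\beta<t_i$, then $VaR_\beta(X)=\{x_i\}$.*

**Proof.** The case $\beta=1$ is immediate. For $\beta<1$, the objective in (1) is convex, with left and right derivatives

$$\frac{P(X<c)-\beta}{1-\beta}\qquad\text{and}\qquad\frac{P(X\le c)-\beta}{1-\beta}.$$

This identifies the minimizers. They include $x_i$ because $P(X<x_i)\le t_{i-1}$ and $P(X\le x_i)\ge t_i$. The same bounds give $P(X\le c)\le t_{i-1}$ for $c<x_i$ and $P(X<c)\ge t_i$ for $c>x_i$, which proves the last claim. □

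Since (2) holds on closed cells, $CVaR_\beta(X)$ is continuous and nondecreasing in $\beta\in[0,1]$.

## 3. Set 1 of Parameters: One Point in Each Cell

Let $m=\lfloor\nu\alpha\rfloor+1$, so that $t_{m-1}\le\alpha<t_m$.

**Set 1 of parameters:**

- partition of $[\alpha,1]$: $J_i=[\max\{\alpha,t_{i-1}\},\,t_i]$ for $i=m,\dots,\nu$;
- weights: $p_i=|J_i|/(1-\alpha)$, where $|J_i|$ is the length of $J_i$;
- confidence levels: $\gamma_\nu=1$, and for $m\le i<\nu$,

$$\frac1{1-\gamma_i}=\frac1{|J_i|}\int_{J_i}\frac{d\beta}{1-\beta}.\tag{3}$$

For $J_i=[s,t]$, Equation (3) reads $\gamma_i=1-(t-s)/\ln\frac{1-s}{1-t}$, as in Golodnikov et al. (2019). The integrand is strictly increasing, so $\gamma_i$ lies in the interior of $J_i$ for $i<\nu$.

**Lemma 2.** *With Set 1, $\mathcal R(X)=\bar{\mathcal R}_\alpha(X)$, $\mathcal D(X)=\bar{\mathcal D}_\alpha(X)$, and $\mathcal S(X)=\{CVaR_\alpha(X)\}$.*

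**Proof.** By (2) and (3), the average of $CVaR_\beta(X)$ over $J_i$ is $CVaR_{\gamma_i}(X)$. This also holds on $J_\nu$, where CVaR is constant. Multiplying by $p_i$ and summing gives the equality of the risks, and hence of the deviations. By Lemma 1, the only point of $\mathcal S(X)$ is

$$\sum_{i=m}^\nu p_ix_i=x_m+\sum_{i>m}\frac{x_i-x_m}{\nu(1-\alpha)}=CVaR_\alpha(X),\tag{4}$$

where the last equality is (2) at $\beta=\alpha$. □

**Note.** The proof works for every $\gamma_\nu\in(t_{\nu-1},1]$, so the level $1$ can be avoided.

**Example 1.** Take the atoms $-40,-10,20,60,100$ and $\alpha=0.5$, as in Golodnikov et al. (2019). On $[0.5,0.6]$, $[0.6,0.8]$, and $[0.8,1]$, CVaR equals $20+24/(1-\beta)$, $60+8/(1-\beta)$, and $100$. The weights are $0.2,\,0.4,\,0.4$. Both statistics equal $68$, and both risks equal $68+48\ln\frac54+16\ln2\approx89.80$.

## 4. Set 2 of Parameters: Endpoints of the Cells

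For $m\le i<\nu$, split $p_i$ into two parts by requiring

$$a_i+b_i=p_i,\qquad\frac{a_i}{1-t_{i-1}}+\frac{b_i}{1-t_i}=\frac{p_i}{1-\gamma_i}.\tag{5}$$

Because $t_{i-1}<\gamma_i<t_i$, the solution is unique and positive. Also put $a_\nu=p_\nu$ and $b_\nu=b_{m-1}=0$.

**Set 2 of parameters:**

- confidence levels: $t_i$ for $i=m-1,\dots,\nu-1$;
- weights: $q_i=b_i+a_{i+1}$.

The weights are positive and sum to one. Solving (5) shows that they are the Set 2 weights of Golodnikov et al. (2019); see Appendix B.

**Lemma 3.** *With Set 2, $\mathcal R(X)=\bar{\mathcal R}_\alpha(X)$, $\mathcal D(X)=\bar{\mathcal D}_\alpha(X)$, and the interval $\mathcal S(X)$ contains $CVaR_\alpha(X)$.*

**Proof.** By (2) and (5), for $i=m,\dots,\nu$,

$$a_iCVaR_{t_{i-1}}(X)+b_iCVaR_{t_i}(X)=p_iCVaR_{\gamma_i}(X).$$

Summing shows that Set 2 has the same risk and deviation as Set 1, so Lemma 2 gives the two equalities. By Lemma 1, the interval $VaR_{t_i}(X)$ contains $x_{i+1}$ and, if $i\ge1$, also $x_i$. Regrouping (4), with the term $b_{m-1}x_{m-1}$ read as zero, gives

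$$CVaR_\alpha(X)=\sum_{i=m-1}^{\nu-1}(b_ix_i+a_{i+1}x_{i+1})\in\sum_{i=m-1}^{\nu-1}q_iVaR_{t_i}(X)=\mathcal S(X).\qquad\square$$

**Example 2.** For the data of Example 1, Set 2 has levels $0.4,\,0.6,\,0.8$ and approximate weights $0.0645,\,0.3810,\,0.5545$. The CVaRs at these levels are $60,\,80,\,100$, and their mixture is again approximately $89.80$. The statistic is approximately $[40.25,\,79.60]$, which contains $68$.

## 5. CVaR Regression as Mixed-Quantile Linear Regression

Let $V$ be the response and $\mathbf Y=(Y_1,\dots,Y_n)$ the factors. The residuals without and with an intercept are

$$Z_0(\mathbf C)=V-\mathbf C^T\mathbf Y,\qquad Z(C_0,\mathbf C)=Z_0(\mathbf C)-C_0,$$

where $C_0\in\mathbb R$ and $\mathbf C\in\mathbb R^n$.

**Optimization Problem 1.** Minimize $\bar{\mathcal E}_\alpha(Z(C_0,\mathbf C))$ over $(C_0,\mathbf C)$.

**Optimization Problem 2.** Choose $\mathbf C^*$ minimizing $\bar{\mathcal D}_\alpha(Z_0(\mathbf C))$, then set $C_0^*=CVaR_\alpha(Z_0(\mathbf C^*))$.

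**Optimization Problem 3.** Minimize $\mathcal E(Z(C_0,\mathbf C))$ over $(C_0,\mathbf C)$.

**Optimization Problem 4.** Choose $\mathbf C^*$ minimizing $\mathcal D(Z_0(\mathbf C))$, then choose $C_0^*\in\mathcal S(Z_0(\mathbf C^*))$.

The next lemma eliminates the intercept. Part (a) appears in Rockafellar et al. (2014), and part (b) in Rockafellar and Uryasev (2013). We prove both.

**Lemma 4.** *For every $C\in\mathbb R$ and every choice of mixed-quantile parameters:*

*(a) $\bar{\mathcal E}_\alpha(X-C)\ge\bar{\mathcal D}_\alpha(X)$, with equality if and only if $C=CVaR_\alpha(X)$.*

*(b) $\mathcal E(X-C)\ge\mathcal D(X)$, with equality if and only if $C\in\mathcal S(X)$.*

**Proof.** (a) Let $g(\beta)=CVaR_\beta(X-C)=CVaR_\beta(X)-C$. The definitions give

$$(1-\alpha)\big(\bar{\mathcal E}_\alpha(X-C)-\bar{\mathcal D}_\alpha(X)\big)=\int_0^1[g]^+d\beta-\int_\alpha^1g\,d\beta=\int_0^\alpha[g]^+d\beta+\int_\alpha^1[g]^-d\beta.$$

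The right side is nonnegative. Since $g$ is continuous and nondecreasing and $0<\alpha<1$, it vanishes exactly when $g(\alpha)=0$.

(b) Substituting $c_k=C+B_k$ in the regret gives

$$\mathcal E(X-C)-\mathcal D(X)=\min_{\sum_k\lambda_kc_k=C}\ \sum_k\lambda_k\big(c_k+\mathcal V_{\alpha_k}(X-c_k)-CVaR_{\alpha_k}(X)\big).$$

By (1) and Lemma 1, each term is nonnegative and vanishes exactly when $c_k\in VaR_{\alpha_k}(X)$. The minimum is attained when finite, so it is zero exactly when $C\in\mathcal S(X)$. □

The following theorem contains the regression results of Golodnikov et al. (2019, Lemmas 4 and 5).

**Theorem 1.** *Let $\alpha\in(0,1)$. Suppose that, for every $\mathbf C$, the residual $Z_0(\mathbf C)$ has $\nu$ equally probable atoms, not necessarily distinct. This holds for any sample of $\nu$ equally weighted observations.*

*1. With Set 1, Optimization Problems 1–4 have the same solutions. Every solution $(C_0^*,\mathbf C^*)$ satisfies $C_0^*=CVaR_\alpha(Z_0(\mathbf C^*))$ and*

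$$\bar{\mathcal E}_\alpha(Z(C_0^*,\mathbf C^*))=\bar{\mathcal D}_\alpha(Z_0(\mathbf C^*))=\mathcal D(Z_0(\mathbf C^*))=\mathcal E(Z(C_0^*,\mathbf C^*)).$$

*2. With Set 2, the four problems have the same optimal value and the same optimal slope vectors $\mathbf C^*$. A pair $(C_0^*,\mathbf C^*)$ solves Problem 1 if and only if $\mathbf C^*$ minimizes $\mathcal D(Z_0(\mathbf C))$ and $C_0^*=CVaR_\alpha(Z_0(\mathbf C^*))$. Every such pair also solves Problems 3 and 4.*

**Proof.** Fix $\mathbf C$ and minimize over $C_0$ first, using Lemma 4 with $X=Z_0(\mathbf C)$. Part (a) shows that Problems 1 and 2 have the same solutions and value. Part (b) shows the same for Problems 3 and 4.

By Lemmas 2 and 3, Problems 2 and 4 minimize the same function of $\mathbf C$ for either set of parameters. The intercept prescribed by Problem 2 is the only one allowed by Problem 4 with Set 1, and is among those allowed with Set 2. □

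## 6. Conclusions

For equally probable observations, the reduction of CVaR regression to the Rockafellar error follows from Formula (2) and the elimination of the intercept. Both sets of parameters reproduce the risk because CVaR is affine in $1/(1-\beta)$ on each cell. Their statistics differ because Set 1 uses levels at which the quantile is unique, whereas Set 2 uses grid points, at which it can be an interval.

## Appendix A. Linear Programming Formulation

For observations $(V_s,\mathbf Y_s)$, $s=1,\dots,\nu$, write $z_s=V_s-C_0-\mathbf C^T\mathbf Y_s$. Introducing a variable for each positive part turns Problem 3 into

$$\min_{C_0,\mathbf C,B,A}\ \ \sum_{k:\,\alpha_k<1}\frac{\lambda_k}{\nu(1-\alpha_k)}\sum_{s=1}^\nu A_{ks}-\frac1\nu\sum_{s=1}^\nu z_s$$

subject to $\sum_k\lambda_kB_k=0$ and, for all $k$ and $s$,

$$A_{ks}\ge z_s-B_k,\quad A_{ks}\ge0\quad\text{if }\alpha_k<1;\qquad\quad z_s\le B_k\quad\text{if }\alpha_k=1.$$

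By Theorem 1, with Set 1 the optimal pairs $(C_0,\mathbf C)$ of this program are exactly the solutions of CVaR regression.

## Appendix B. Closed Form of the Set 2 Weights

This appendix matches the weights of Section 4 with the published ones. Put $\kappa=1/(\nu(1-\alpha))$, $h_i=\nu|J_i|$, and $j=\nu-i$. For $m\le i<\nu$, put $\ell_i=\int_{J_i}d\beta/(1-\beta)$. System (5) becomes $a_i+b_i=\kappa h_i$ and $a_i/(j+1)+b_i/j=\kappa\ell_i$, so

$$a_i=\kappa(j+1)(h_i-j\ell_i),\qquad b_i=\kappa j\big((j+1)\ell_i-h_i\big).$$

Hence, for $i=m-1,\dots,\nu-1$,

$$q_i=\kappa j\big[h_{i+1}-h_i+(j+1)\ell_i-(j-1)\ell_{i+1}\big].$$

The last term is omitted when $j=1$, and the remaining quantities are:

| Index | $h_i$ | $\ell_i$ (for $i<\nu$) |
|---|---|---|
| $i=m-1$ | $0$ | $0$ |
| $i=m$ | $m-\nu\alpha$ | $\ln\big(\nu(1-\alpha)/j\big)$ |
| $i>m$ | $1$ | $\ln\big((j+1)/j\big)$ |

These are the weights obtained at the end of Appendix D of Golodnikov et al. (2019), whose notation is $\nu_\alpha=m$, $\delta=1/\nu$, $\delta_\alpha=\delta h_m$, and $\sigma_i=j\delta$. In the list in their Section 4, the bracketed terms $\delta-\delta_\alpha$ and $\delta_\alpha$ must be divided by $\delta$ to agree with that appendix.
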